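# Unitarity in place of a gradient penalty: regularity of the trained path characteristic function distance for elliptic generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual guarantees that a generative adversarial network (GAN) has a continuous loss rely on a Lipschitz bound for the discriminator. The issue is acute for time series, since changing the volatility of a diffusion can make its law singular with respect to the original one. We prove that the discriminator of PCF-GAN, built from the path characteristic function (PCF), needs no such bound when the generator is smooth and uniformly elliptic with a finite-dimensional hidden state. For neural stochastic differential equations of this type, parameter derivatives of the PCF are bounded uniformly over all unitary developments of all orders. On bounded classes of these equations, the unconstrained PCF distance is at most a constant times a power of the Wasserstein distance, and it metrises weak convergence. For linearly interpolated time series with $N$ diffusive steps and nearly symmetric innovations, the derivative bounds are also uniform in $N$, provided that the matrix acting on the time channel has norm $O(\sqrt N)$. This threshold is sharp in dimension at least two. Under local identifiability, and with exact discriminator and gradient steps, we deduce local linear convergence of training, up to a statistical error, without any penalty.

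## 1 Introduction

A GAN is trained on the value attained by its best discriminator. When all bounded discriminators are allowed, this value typically jumps between mutually singular laws and gives the generator no useful gradient ([2]). Weight clipping and gradient penalties address the problem by keeping the discriminator Lipschitz ([3, 4]). Singularity is common on the path space: the laws of $\theta W$, $\theta>0$, where $W$ is a Brownian motion, are pairwise singular.

Lou, Li and Ni [1] introduced PCF-GAN, whose discriminator compares expected unitary developments of paths ([5]) and is trained over the matrices $M$ defining the development. They state in [1, §4.2] that the method needs no gradient constraints, and attribute this to the boundedness of their distance. Boundedness alone cannot be the reason, since total variation is bounded too. Their Lipschitz estimate ([1, §3.2]) does not settle the matter either. For a change of volatility in a series with $N$ steps, its constant is of order $\|M\|\sqrt N$, which diverges as the discriminator grows or the sampling is refined.

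We show that the PCF discriminator does have the claimed stability for smooth elliptic generators, and we identify the mechanism. A unitary development that reacts strongly to the increments of a path is also randomised by them, so its expectation loses norm. The total loss of squared norm is at most one. We prove that it controls the total sensitivity to the generator, even when the increments feed back into a nonlinear hidden state.

Our contributions, for the generators specified in §2.2, are:

- bounding the derivatives of the PCF uniformly in the matrix order, the spatial matrices and the sampling frequency, with a time matrix of norm $O(\sqrt N)$ in discrete time and no restriction in continuous time (Theorem 3.1);
- showing that the threshold $\sqrt N$ is sharp, already for planar Gaussian walks and order five (Theorem 3.2);
- dominating the unconstrained PCF distance between neural SDEs by a power of the Wasserstein distance (Theorem 3.4); and
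- deriving a local convergence guarantee for idealised PCF-GAN training under identifiability (Theorem 4.2).

**Related work.** Continuity of optimised losses was proved for characteristic functions on $\mathbb R^d$ in [6], under a uniform moment bound on the frequencies, and for maximum mean discrepancies in [7], under gradient control of the critic. The latter work also shows that unconstrained optimisation can destroy continuity. The smoothness criterion of [8] assumes uniformly Lipschitz discriminators with Lipschitz gradients. The metrisation theorem of [1] concerns a fixed, untrained distance on a compact set of paths. None of these results covers the supremum over all $M$, for which the discriminators are not equicontinuous.

Our method has two precedents. Telescoping a potential to bound total sensitivity is the idea of the weight lemma for regular branching programs ([9]). Propagating Sobolev norms in degenerate directions goes back to Oleinik ([10]). The main new ingredient is the bilinear estimate in Lemma A.3, which uses no expansion in the spatial matrices. Other borrowed tools are credited where they are used.

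## 2 Preliminaries

### 2.1 Unitary feature and the trained PCF distance

Let $\mathfrak u(m)$ be the space of $m\times m$ anti-Hermitian matrices. For $M=(M_0,\dots,M_d)\in\mathfrak u(m)^{d+1}$ and $x\in\mathbb R^d$, put $M(x)=\sum_{i=1}^dx^iM_i$. We call $M_0$ the *time matrix* and the others the *spatial matrices*. For matrices, $\|\cdot\|$ is the operator norm.

Let $X:[0,1]\to\mathbb R^d$, $X_0=0$, be a random piecewise linear path or an Itô process with bounded coefficients. The unitary feature of its time augmentation is $\mathcal U_M(X)=U_1$, where
$$dU_t=U_t\big(M_0\,dt+M(\circ\, dX_t)\big),\qquad U_0=I.$$
The PCF is $\Phi_X(M)=\mathbb E\,\mathcal U_M(X)$.

**Definition 2.1.** The unconstrained PCF distance is
$$\mathrm{PCFD}_\infty(X,Y)=\sup_{m\ge1}\ \sup_{M\in\mathfrak u(m)^{d+1}}\|\Phi_X(M)-\Phi_Y(M)\|.$$

At order $m$, the Hilbert–Schmidt distance of [1] is at most $\sqrt m\,\mathrm{PCFD}_\infty$, however it is trained. For Itô processes, $\mathcal U_M(X)$ is the limit in probability of the features of polygonal approximations ([11, Chapter 14]). Hence $\Phi_X$ depends only on the law of $X$, and
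$$\mathrm{PCFD}_\infty(X,Y)\le \mathrm{TV}(X,Y):=\sup_{|\Psi|\le1}|\mathbb E\Psi(X)-\mathbb E\Psi(Y)|.\tag{1}$$

### 2.2 Elliptic generators

Write $h=1/N$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A recurrent generator has a hidden state in $\mathbb R^q$ and innovations in $\mathbb R^{\bar d}$, $\bar d\ge d$. Starting from $z_0=z$, it iterates
$$\xi_k\sim p(z_{k-1},\cdot),\qquad z_k=\psi(z_{k-1},\xi_k),\qquad X_{kh}=X_{(k-1)h}+\sqrt h\,(\xi_k^1,\dots,\xi_k^d),$$
and interpolates $X$ linearly. The remaining coordinates of $\xi_k$ are hidden noise.

**Definition 2.2.** The generator belongs to $\mathcal G(q,\bar d,s,K)$ if the Borel map $\psi$ and the density $p$ are $C^{s+2}$ in $z$, and the following hold for all $z$-derivatives of order $0\le|\alpha|\le s+2$.

- **(G1) Residual update.** We have $\psi(z,\xi)=z+\sqrt h\,V(z)\xi+h\,r(z,\xi)$, with $|\partial^\alpha V|\le K$, $|\partial^\alpha r|\le K\langle\xi\rangle^2$ and $\|\partial_z\psi-I\|\le\frac12$.
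- **(G2) Ellipticity and tails.** We have $|\partial^\alpha p|\le K\langle\xi\rangle^Kp$ and $p\le Ke^{-|\xi|^2/K}$, and $p\ge1/K$ for $|\xi|\le3$.
- **(G3) Near symmetry.** We have $|\partial^\alpha[p(z,\xi)-p(z,-\xi)]|\le K\sqrt h\,e^{-|\xi|^2/K}$.

The continuous-time counterpart is a neural SDE ([12]).

**Definition 2.3.** The class $\mathcal S(q,d',s,K)$ consists of the outputs $X$ of
$$dH=b(H)\,dt+\gamma(H)\,dW,\qquad dX=\beta(H)\,dt+\sigma(H)\,dW,\qquad H_0=z\in\mathbb R^q.$$
Here $W$ is a $d'$-dimensional Brownian motion, the coefficients have $C^{s+2}$ norms at most $K$, and $a:=\sigma\sigma^\top\ge I/K$.

Only the output must be elliptic. The hidden state may be arbitrarily degenerate, and $X$ need be neither Markov nor Gaussian.

**Example 2.4 (Euler scheme).** Given a neural SDE, put $\sigma^+=\sigma^\top a^{-1}$, $\Pi=I-\sigma^+\sigma$ and $V=(\gamma\sigma^+,\gamma\Pi)$. Take $\bar d=d+d'$ and
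$$p(z,\cdot)=\mathcal N\big((\sqrt h\beta,0),\operatorname{diag}(a,I)\big),\qquad \psi=z+\sqrt h\,V\xi\,\mathbf 1_{\{\sqrt h|\xi|\le c\}}+h(b-\gamma\sigma^+\beta).$$
Without the cutoff, this has the law of the Euler scheme. For a small constant $c$ and all small $h$, it belongs to $\mathcal G(q,\bar d,s,K')$ with $K'$ independent of $h$.

**Convention 2.5.** We regard the parameters of a generator as coordinates of the hidden state that are never updated. Thus derivatives in the initial state $z$ include parameter derivatives. We write $\Phi_z$ for the PCF of the output started from $z$.

## 3 Regularity of the trained PCF loss

### 3.1 Uniform smoothness

The following is our main result. It is proved in Appendix A.

**Theorem 3.1 (Smoothness without a penalty).** Let $|\alpha|<s-q/2$.

(i) For every $\Lambda\ge0$ there is $C=C(q,\bar d,s,K,\Lambda)$ such that every generator in $\mathcal G(q,\bar d,s,K)$ satisfies
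$$\sup_z\|\partial_z^\alpha\Phi_z(M)\|\le C$$
for all $N$, all $m$ and all $M\in\mathfrak u(m)^{d+1}$ with $\|M_0\|\le\Lambda\sqrt N$.

(ii) For neural SDEs in $\mathcal S(q,d',s,K)$, the same bound holds with $C=C(q,d',s,K)$ for all $m$ and all $M\in\mathfrak u(m)^{d+1}$.

In particular, if $s>1+q/2$, the laws in (ii) depend on the parameters in a Lipschitz way for $\mathrm{PCFD}_\infty$, even when they are pairwise singular. Ellipticity cannot simply be dropped. For $X^\theta_t=\theta t$, order one already gives $\mathrm{PCFD}_\infty(X^\theta,X^0)=2$ whenever $\theta\ne0$; compare [7, Example 1].

The restriction on the time matrix in (i) is also necessary. The proof is in Appendix B.

**Theorem 3.2 (Sharp threshold).** Let $X^\theta$, $|\theta|\le\frac12$, be the linearly interpolated planar walk with $N\ge4$ independent increments of law $\mathcal N\big(0,h\operatorname{diag}(1+\theta,1-\theta)\big)$. For every $0<R\le N$ there is $M\in\mathfrak u(5)^3$ with $\|M_0\|=R$ and
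$$\big\|\partial_\theta\Phi_{X^\theta}(M)|_{\theta=0}\big\|\ge\frac{cR-C}{\sqrt N},$$
where $c,C>0$ are absolute constants.

For $d\ge2$, a cap $\|M_0\|\le R_N$ therefore gives a uniform gradient bound on all the classes in Theorem 3.1(i) with $s>1+q/2$ if and only if $R_N=O(\sqrt N)$.

### 3.2 Comparison with the Wasserstein distance

We next obtain a statement that refers to no parametrisation. One ingredient is an estimate for processes blurred by independent noise, in the spirit of [2]. It allows arbitrary memory and needs no smoothness.

**Proposition 3.3 (Blurred Itô processes).** Let $dX=\beta_tdt+\sigma_tdW$ and $dX'=\beta'_tdt+\sigma'_tdW$. Assume that the coefficients are càdlàg, adapted to $W$, and bounded by $K$ in Euclidean norm. If $B$ is an independent $d$-dimensional Brownian motion and $0<\kappa\le1$, then
$$\mathrm{PCFD}_\infty(X+\kappa B,X'+\kappa B)\le\frac{C(K)}{\kappa^2}\Big(\mathbb E\sup_t\big(|\beta_t-\beta'_t|^2+|\sigma_t-\sigma'_t|^2\big)\Big)^{1/2}.$$

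Let $\mathcal W_1$ be the Wasserstein distance for the supremum norm on paths.

**Theorem 3.4 (Wasserstein domination and weak continuity).** Let $s>(q+3)/2$. There are an absolute constant $c_0>0$ and $C=C(q,d',s,K)$ such that
$$\mathrm{PCFD}_\infty(X,Y)\le C\,\mathcal W_1(X,Y)^{c_0}\qquad\text{for all }X,Y\in\mathcal S(q,d',s,K).$$
Moreover, for $X^n$ and $X$ in this class, $\mathrm{PCFD}_\infty(X^n,X)\to0$ if and only if $X^n\to X$ in law.

The hidden dynamics of $X$ and $Y$ may be unrelated. The theorem is a uniform version of Lévy's continuity theorem on this class: weak convergence forces the PCFs to converge uniformly over all developments of all orders. Both results are proved in Appendix C.

## 4 PCF-GAN without a gradient penalty

### 4.1 The trained loss

Consider recurrent generators $X^\theta$, $\theta\in\mathbb R^P$, with a fixed initial state and with $\psi,p$ jointly $C^{s+2}$ in $(z,\theta)$. Call the family *regular* if $s>(q+5)/2$ and, along every line in $\mathbb R^P$, adjoining the arc-length parameter to the state gives a generator in $\mathcal G(q+1,\bar d,s,K)$.

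Let $\mathfrak M\subset\mathfrak u(m)^{d+1}$ be a nonempty set on which $\|M_0\|\le\Lambda\sqrt N$. Let $\nu$ be any law on piecewise linear paths, such as the empirical law of the data. The trained loss of the basic PCF-GAN of [1, §4.1], divided by $\sqrt m$, is
$$L(\theta)=\sup_{M\in\mathfrak M}m^{-1/2}\|\Phi_{X^\theta}(M)-\Phi_\nu(M)\|_{\rm HS}.$$

**Corollary 4.1.** For a regular family, $L$ is $C_*$-Lipschitz and $L+\frac12C_*|\theta|^2$ is convex, where $C_*=C_*(q,\bar d,s,K,\Lambda)$.

*Proof.* The loss is the supremum, over $M\in\mathfrak M$ and $\|Q\|_{\rm HS}\le1$, of
$$\ell_{M,Q}(\theta)=m^{-1/2}\operatorname{Re}\operatorname{tr}Q^*\big(\Phi_{X^\theta}(M)-\Phi_\nu(M)\big).$$
By Theorem 3.1, the first and second derivatives of each $\ell_{M,Q}$ along unit directions are bounded by one constant $C_*$. ∎

### 4.2 Local convergence of training

**Theorem 4.2 (Local linear convergence).** Consider a regular family and a compact set $\mathfrak M$ as above. Suppose that for some $\theta^*$ and $\mu>0$,
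$$\max_{M\in\mathfrak M}m^{-1/2}\big\|\partial_w\Phi_{X^\theta}(M)|_{\theta=\theta^*}\big\|_{\rm HS}\ge\mu|w|\qquad\text{for all }w\in\mathbb R^P.\tag{2}$$
Put $\delta=L(\theta^*)$, $\lambda=\mu/C_*$ and $R_t=\frac\lambda2(1-\lambda^2/8)^{t/2}$. Iterate
$$\theta_{t+1}=\theta_t-\frac{\lambda R_t}{4C_*}\nabla\ell_{M_t,Q_t}(\theta_t),$$
where $(M_t,Q_t)$ maximises $\ell_{M,Q}(\theta_t)$.

(i) If $|\theta_0-\theta^*|\le R_0$, then $|\theta_t-\theta^*|\le R_t$ up to and including the first $t$ with $R_t<16\delta/\mu$.

(ii) Let $\nu$ be the empirical law of $n$ independent samples of $X^{\theta^*}$, after a fraction at most $\varepsilon$ has been replaced arbitrarily. If all matrices in $\mathfrak M$ have norm at most $R$, where $R\ge2$, then
$$\mathbb E\delta\le2\varepsilon+Cm\sqrt{\log(nNR)/n},\qquad C=C(\bar d,K).$$

Enlarging $\mathfrak M$ preserves (2) and leaves $C_*$ unchanged. It therefore affects neither the guaranteed basin nor the step sizes nor the rate. The norm $R$ of the discriminator enters only the statistical error, and only logarithmically.

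**Remark 4.3.** Consider the Euler schemes of a family of neural SDEs which, along every parameter line, lies in $\mathcal S(q+1,d',s,K)$ with $s>(q+5)/2$. Assume that the coefficients are jointly $C^{s+2}$ in $(z,\theta)$. Suppose that each direction $w\ne0$ changes, to first order at $\theta^*$, the characteristic function of $(X_{t_1},\dots,X_{t_k})$ for some choice of times. Then (2) holds for a finite set of maps of order $k+1$, with one $\mu>0$ for all large $N$.

Theorem 4.2 and the remark are proved in Appendix D.

## 5 Conclusion & Broader impact

**Conclusion.** For smooth elliptic generators, unitarity supplies the regularity of the loss that is usually enforced by a penalty. No constraint is needed in continuous time. With linear interpolation it suffices to cap one matrix at order $\sqrt N$, and this order is optimal when $d\ge2$.

**Limitation and future work.** Our constants depend on the hidden dimension, and the exponent $c_0$ given by the proof is very small. We treat the PCF discriminator itself, without the learned embedding of [1, §4.2]. A general LSTM need not satisfy the diffusive scaling (G1). Theorem 4.2 is local and assumes exact maximisation and exact generator expectations. We do not bound the variance of mini-batch gradients.

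**Broader impact.** This work is theoretical and reports no experiments. It suggests two design rules for time series GANs: keep the output noise nondegenerate, and monitor the time matrix separately from the spatial ones.

---

Appendix A proves the uniform derivative bounds, and Appendix B their sharpness. Appendix C treats the Wasserstein comparison, and Appendix D the training guarantee.

## A Uniform smoothness

Constants $c,C>0$ depend only on $q,\bar d,s,K,\Lambda$ and may change from line to line.

### A.1 Transfer operator and dissipation

Extend $M(\cdot)$ by zero on the hidden coordinates of $\xi$. Put $A=hM_0$, so that $\|A\|\le\Lambda\sqrt h$, and write $\psi_\xi=\psi(\cdot,\xi)$. For $f:\mathbb R^q\to\mathbb C^m$ and a scalar kernel $k$, define
$$G_\xi f=e^{A+\sqrt hM(\xi)}\,f\circ\psi_\xi,\qquad [k]f(z)=\int k(z,\xi)\,G_\xi f(z)\,d\xi,\qquad T=[p].$$
For a constant vector $v$, the Markov property gives $\Phi_z(M)v=T^Nv(z)$. The operator $T$ preserves $C^s_b$.

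Let $\rho(z)=\langle z\rangle^{-2q}$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho\,dz;\mathbb C^m)$, and $\|f\|_j^2=\sum_{|\alpha|\le j}\|\partial^\alpha f\|^2$. The weight is integrable and satisfies
$$|\nabla\rho|+|\nabla^2\rho|\le C\rho,\qquad \rho(z')\le C\langle z-z'\rangle^{2q}\rho(z).$$

By (G1), $\psi_\xi$ is a diffeomorphism with Jacobian at least $2^{-q}$, so $\|G_\xi f\|\le C\langle\xi\rangle^C\|f\|$. Hence $[k]$ has norm at most $C$ whenever $|k|\le Ce^{-c|\xi|^2}$. Differentiation under the integral also gives $\|Tf\|_1\le C\|f\|_1$.

Define the *dissipation* $\mathsf D(f)$ by
$$\mathsf D(f)^2=\iint p(z,\xi)\,|G_\xi f(z)-Tf(z)|^2\rho(z)\,d\xi\,dz.$$
If $|k|\le C\langle\xi\rangle^Cp$, then subtracting $Tf$ from $G_\xi f$ and applying Cauchy–Schwarz gives
$$\|[k]f\|\le C\,\mathsf D(f)+C\sup_z\Big|\int k(z,\xi)\,d\xi\Big|\;\|f\|.\tag{3}$$

**Lemma A.1 (Energy inequality).** We have $\|Tf\|^2+\mathsf D(f)^2\le(1+Ch)\|f\|^2$.

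*Proof.* By unitarity and a change of variables, the left side equals
$$\iint p\,|f\circ\psi_\xi|^2\rho\,d\xi\,dz=\int|f(y)|^2\int\frac{\rho\,p(\cdot,\xi)}{\det\partial\psi_\xi}(\psi_\xi^{-1}y)\,d\xi\,dy.$$
Since $\psi_\xi^{-1}y=y-\sqrt hV(y)\xi+O(h\langle\xi\rangle^3)$, Taylor's formula shows that the inner integrand is
$$\rho(y)p(y,\xi)-\sqrt h\,\operatorname{div}(\rho\,p\,V\xi)(y)+O\big(he^{-c|\xi|^2}\rho(y)\big).$$
By (G3), $\int\xi p\,d\xi$ and its $z$-gradient are $O(\sqrt h)$. The inner integral is therefore at most $(1+Ch)\rho(y)$. ∎

### A.2 Small dissipation implies near invariance

Let $\chi_\xi$ be the time-one flow of the vector field $\sqrt hV(z)\xi$, and set
$$S_\xi f=e^{\sqrt hM(\xi)}f\circ\chi_\xi,\qquad \|f\|_*=\|f\|+\sqrt h\,\|\nabla f\|.$$
Along each line these operators form a group: $S_{t\xi}S_{t'\xi}=S_{(t+t')\xi}$. The matrix factor is unitary and independent of $z$. Hence $S_\xi$ has norm at most $Ce^{C|\xi|}$ for each of $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_*$.

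We claim that
$$\|g\circ\psi_\xi-g\circ\chi_\xi\|\le Che^{C|\xi|}\|g\|_1.\tag{4}$$
Indeed, $|\psi_\xi-\chi_\xi|\le Ch\langle\xi\rangle^2$. If $\sqrt h|\xi|\le c$, all convex combinations of the two maps have derivative within $\frac12$ of $I$, and we integrate $\nabla g$ along them. Otherwise $1\le Ch|\xi|^2$, and the triangle inequality suffices.

For anti-Hermitian $A$ and $B$, two applications of Duhamel's formula give
$$e^{A+B}=e^B+\int_0^1e^{tB}Ae^{(1-t)B}dt+O(\|A\|^2),$$
uniformly in $B$ and $m$. Together with (4), this yields the following expansion in $L^2(\rho)$:
$$G_\xi g=S_\xi g+\int_0^1S_{t\xi}AS_{(1-t)\xi}\,g\,dt+O\big(he^{C|\xi|}\|g\|_1\big).\tag{5}$$
In particular,
$$\|(G_\xi-S_\xi)g\|\le C\sqrt h\,e^{C|\xi|}\|g\|_*.\tag{6}$$

**Lemma A.2 (Propagation along lines).** Let $S_\xi$ be operators on a normed space which form a one-parameter group along each line, with $\|S_\xi\|\le Ce^{C|\xi|}$. Suppose that $\|S_\xi x-y\|\le\eta(\xi)$ for $|\xi|\le3$, where $\eta$ is Borel. Then there is a function $\mathsf m$ on the unit sphere with $\|\mathsf m\|_{L^2}\le C\|\eta\|_{L^2(|\xi|\le3)}$ and
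$$\|(S_{t\omega}-1)x\|\le Ce^{C|t|}\,\mathsf m(\omega)\qquad(t\in\mathbb R,\ |\omega|=1).$$

*Proof.* Put $\mathsf m(\omega)=\int_{1/2}^{5/2}\eta(r\omega)\,dr$. Its $L^2$ bound follows from Cauchy–Schwarz in polar coordinates. For $|t|\le\frac12$ and $1\le r\le2$,
$$(S_{t\omega}-1)x=S_{-r\omega}\big[(S_{(r+t)\omega}x-y)-(S_{r\omega}x-y)\big].$$
Take norms and average over $r$. For general $t$, telescope over at most $2|t|+1$ steps of length at most $\frac12$. ∎

### A.3 The bilinear estimate

**Lemma A.3.** Let $k=\partial^\alpha p$ with $1\le|\alpha|\le s$. For $f\in C_b$ and $g\in C_b^1$,
$$|\langle Tf,[k]g\rangle|\le C\big(\mathsf D(f)+\sqrt h\|f\|\big)\big(\mathsf D(g)+\sqrt h\|g\|_1\big).$$

*Proof.* Write $F=Tf$, and denote the two factors on the right by $\epsilon_f$ and $\epsilon_g$.

*Step 1: near invariance of $g$.* For $|\xi|\le3$, (6) gives
$$\|S_\xi g-Tg\|_*\le\|G_\xi g-Tg\|+C\sqrt h\|g\|_1.$$
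Since $p\ge1/K$ on this ball, the right side has $L^2(d\xi)$ norm at most $C\epsilon_g$. Lemma A.2 provides $\mathsf m_g$ with $\|\mathsf m_g\|_{L^2}\le C\epsilon_g$ such that, for $\omega=\xi/|\xi|$ and $|t|\le1$,
$$\|(S_{t\xi}-1)g\|_*\le Ce^{C|\xi|}\mathsf m_g(\omega).\tag{7}$$

*Step 2: weak near invariance of $F$.* Let $\phi\in C_b^1$ and $|\xi|\le3$. Unitarity and a change of variables give
$$\langle G_\xi f,G_\xi\phi\rangle=\langle f,\phi\rangle+O(\sqrt h\|f\|\|\phi\|).$$
With (6), we obtain
$$|\langle F,S_\xi\phi\rangle-\langle f,\phi\rangle|\le C\big(\|G_\xi f-F\|+\sqrt h\|f\|\big)\|\phi\|_*.$$
Apply Lemma A.2 to the transposed operators on the dual of $(C^1_b,\|\cdot\|_*)$. It provides $\mathsf m_f$ with $\|\mathsf m_f\|_{L^2}\le C\epsilon_f$ and, for $|t|\le1$,
$$|\langle F,(S_{t\xi}-1)\phi\rangle|\le Ce^{C|\xi|}\mathsf m_f(\omega)\|\phi\|_*.$$
By adding constants, we may assume $\mathsf m_f\ge\sqrt h\|f\|$ and $\mathsf m_g\ge\sqrt h\|g\|_1$.

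Let $\tilde k=\tilde k(\cdot,\xi)$ satisfy $|\tilde k|+|\nabla_z\tilde k|\le Ce^{-c|\xi|^2}$. We have the identity
$$\tilde k(S_{t\xi}-1)\phi=(S_{t\xi}-1)(\tilde k\phi)+(\tilde k-\tilde k\circ\chi_{t\xi})S_{t\xi}\phi.$$
Since $|\chi_{t\xi}(z)-z|\le C\sqrt h|\xi|$, it follows that
$$|\langle F,\tilde k(S_{t\xi}-1)\phi\rangle|\le Ce^{-c|\xi|^2}\mathsf m_f(\omega)\|\phi\|_*.\tag{8}$$

*Step 3: factorisation.* As $\int k\,d\xi=0$, we may replace $G_\xi g$ in $[k]g$ by $G_\xi g-g-Ag$. By (5), this equals
$$(S_\xi-1)g+\int_0^1\Big[(S_{t\xi}-1)Ag+S_{t\xi}A(S_{(1-t)\xi}-1)g\Big]dt+O\big(he^{C|\xi|}\|g\|_1\big).$$
For the first term, split $k=k_++k_-$ into its even and odd parts in $\xi$. The group property gives
$$\int k_+(S_\xi-1)g\,d\xi=-\frac12\int k_+(S_\xi-1)(S_{-\xi}-1)g\,d\xi.$$

After pairing with $F$, each resulting integrand is bounded by $Ce^{-c|\xi|^2}\mathsf m_f(\omega)\mathsf m_g(\omega)$:

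- For $k_+(S_\xi-1)(S_{-\xi}-1)g$, use (8) and then (7).
- For $k_-(S_\xi-1)g$, use (7) and $|k_-|\le C\sqrt he^{-c|\xi|^2}$, which is (G3).
- For $k(S_{t\xi}-1)Ag$, use (8) and $\|Ag\|_*\le C\sqrt h\|g\|_1$.
- For $kS_{t\xi}A(S_{(1-t)\xi}-1)g$, use (7) and $\|A\|\|F\|\le C\sqrt h\|f\|$.
- For the remainder, use $h\|f\|\|g\|_1\le\mathsf m_f\mathsf m_g$.

Integration in polar coordinates and Cauchy–Schwarz on the sphere complete the proof. ∎

### A.4 Proof of Theorem 3.1

(i) For $f\in C_b^s$, put
$$n_j(f)^2=\sum_{|\alpha|=j}\|\partial^\alpha f\|^2,\qquad d_j^2=\sum_{|\alpha|=j}\mathsf D(\partial^\alpha f)^2,\qquad D_j=\sum_{i\le j}d_i,\qquad \epsilon=\sqrt h\|f\|_s,$$
with $D_{-1}=0$. By (G1) and the chain rule,
$$\partial^\alpha(f\circ\psi_\xi)=(\partial^\alpha f)\circ\psi_\xi+\sum_{1\le|\alpha'|\le|\alpha|}\Big(\sqrt h\,l_{\alpha\alpha'}(z)\cdot\xi+O(h\langle\xi\rangle^C)\Big)(\partial^{\alpha'}f)\circ\psi_\xi,$$
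with bounded coefficients $l_{\alpha\alpha'}$. For $|\alpha|=j\le s$, the Leibniz rule therefore gives
$$\partial^\alpha Tf=T\partial^\alpha f+\sum_{\alpha'<\alpha}\binom{\alpha}{\alpha'}[\partial^{\alpha-\alpha'}p]\,\partial^{\alpha'}f+\mathcal R_\alpha.\tag{9}$$
The kernels multiplying $\sqrt h$ in $\mathcal R_\alpha$ have the form $(l\cdot\xi)\partial^{\alpha''}p$. Their integrals are $O(\sqrt h)$ by (G3). The other kernels in $\mathcal R_\alpha$ are $O(he^{-c|\xi|^2})$. Thus (3) gives
$$\|\mathcal R_\alpha\|\le C\sqrt h\,(D_j+\epsilon).$$

The middle sum in (9) has norm at most $CD_{j-1}$ by (3). By Lemma A.3, its inner product with $T\partial^\alpha f$ is at most $C(d_j+\epsilon)(D_{j-1}+\epsilon)$ in modulus. The lemma applies because $|\alpha'|\le s-1$.

All three terms in (9) have norm at most $C\|f\|_s$. So, when we square (9), the terms involving $\mathcal R_\alpha$ contribute at most $C\epsilon(D_j+\epsilon)$. Lemma A.1 and Young's inequality now yield
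$$n_j(Tf)^2\le n_j(f)^2-\tfrac12d_j^2+C_1\sum_{i<j}d_i^2+C_1\epsilon^2,$$
for some $C_1\ge1$.

Set $\vartheta=1/(4C_1)$ and $\mathcal E(f)=\sum_{j\le s}\vartheta^jn_j(f)^2$. In the weighted sum of these inequalities, the coefficient of $d_i^2$ is at most $\vartheta^i(-\frac12+2C_1\vartheta)=0$. Hence
$$\mathcal E(Tf)\le(1+Ch)\,\mathcal E(f).$$
Iterating $N$ times gives $\|T^Nv\|_s\le C$ for every constant unit vector $v$.

Apply the scalar Sobolev embedding on the unit ball to $z\mapsto\langle v',\Phi_z(M)v\rangle_{\mathbb C^m}$, where $v'$ is a unit vector. This proves the bound at $z=0$, with no dependence on $m$. The class $\mathcal G$ is invariant under translations of the state, so the bound holds at every $z$.

(ii) Fix $M$ and consider the generators of Example 2.4. The Markov chain formed by the hidden state and the running unitary feature has third increment moments $O(h^{3/2})$. Its rescaled conditional means and covariances converge uniformly to the Itô coefficients of $(H,U)$, which are Lipschitz. The diffusion approximation theorem ([13, Theorem 11.2.3]) gives convergence in law, and hence pointwise convergence in $z$ of the PCFs.

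For large $N$ we have $\|M_0\|\le\sqrt N$. By (i), the unit matrix coefficients of these PCFs are then bounded in $H^s$ of every unit ball, by a constant independent of $M$. Weak compactness passes this bound to the limit, and the Sobolev embedding concludes. By compactness of that embedding, derivatives of order less than $s-q/2$ converge as well. ∎

## B Sharpness of the threshold

*Proof of Theorem 3.2.* We use large spatial matrices to confine the development to the kernel of a matrix pencil. This is the Zeno effect of [14].

Put $\varepsilon=N^{-1/2}$ and $\zeta=\xi^1+i\xi^2=re^{i\vartheta}$. Define
$$J(\xi)=\begin{pmatrix}\bar\zeta&-\varepsilon\zeta&0\\0&-\varepsilon\bar\zeta&\zeta\end{pmatrix},\qquad \mathsf H(\xi)=\begin{pmatrix}0&J^*\\J&0\end{pmatrix}.$$
The $5\times5$ matrix $\mathsf H$ is Hermitian and real-linear in $\xi$. For $\xi\ne0$, $J$ has rank two, and $\ker\mathsf H$ is spanned by the unit vector
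$$v_\vartheta=(1+2\varepsilon^2)^{-1/2}\big(\varepsilon e^{2i\vartheta},1,\varepsilon e^{-2i\vartheta},0,0\big)^\top.$$
Choose $\sqrt hM(\xi)=i\lambda\mathsf H(\xi)$ and $M_0=iR(E_{12}+E_{21})$. With $A=hM_0$,
$$v_\vartheta^*Av_\vartheta=i\varphi\cos2\vartheta,\qquad \varphi=\frac{2hR\varepsilon}{1+2\varepsilon^2}\le2\varepsilon.$$

Let $P_j$ be the spectral projections of $\mathsf H(\xi)$, with eigenvalues $r\mu_j$. Both $P_j$ and $\mu_j$ depend only on $\vartheta$. As $\lambda\to\infty$, the bounded function $t\mapsto e^{-i\lambda t\mathsf H}Ae^{i\lambda t\mathsf H}$ converges weakly to $\sum_jP_jAP_j$. The solutions of the corresponding linear ODEs converge, so
$$e^{A+i\lambda\mathsf H}-\sum_je^{i\lambda r\mu_j}e^{P_jAP_j}P_j\longrightarrow0.$$
After integration in $r$, the Riemann–Lebesgue lemma removes all terms with $\mu_j\ne0$.

The score of $\xi$ at $\theta=0$ is $\frac12r^2\cos2\vartheta$, and $\mathbb Er^2=2$. Thus the one-step expectation and its $\theta$-derivative at zero converge to
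$$Q=\mathbb E\big[e^{i\varphi\cos2\vartheta}v_\vartheta v_\vartheta^*\big],\qquad Q'=\mathbb E\big[\cos2\vartheta\;e^{i\varphi\cos2\vartheta}v_\vartheta v_\vartheta^*\big],$$
where $\vartheta$ is uniform. Expanding the exponential gives
$$Q=E_{22}+O(\varepsilon^2),\qquad Q_{22}\in[1-3\varepsilon^2,1],\qquad Q'=O(\varepsilon),\qquad Q'_{22}=ihR\varepsilon+O(\varepsilon^3).$$

Since $Q$ is a contraction, the component of $Q^ke_2$ orthogonal to $e_2$ is $O(\varepsilon^2)$ for every $k$. The $e_2$-component therefore obeys $c_{k+1}=Q_{22}c_k+O(\varepsilon^4)$. For $k\le N$ this gives $Q^ke_2=Q_{22}^ke_2+O(\varepsilon^2)$, and the same holds for $Q^*$. The $(2,2)$ entry of $\partial_\theta\Phi_{X^\theta}(M)|_{\theta=0}$ thus converges to
$$\sum_{k=0}^{N-1}e_2^*Q^kQ'Q^{N-1-k}e_2=i\,Q_{22}^{N-1}\frac{R}{\sqrt N}+O(N^{-1/2}).$$
Finally, $Q_{22}^{N-1}\ge(1-3/N)^{N-1}\ge c$ for $N\ge4$. Take $\lambda$ sufficiently large. ∎

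## C Comparison with the Wasserstein distance

### C.1 Proof of Proposition 3.3

We adapt the energy estimate for super-parabolic backward equations ([16]). Put $A_l=\sum_i\sigma_{il}M_i$ and
$$\mathcal L=M_0+M(\beta)+\tfrac12\sum_{i,j}(\sigma\sigma^\top+\kappa^2I)_{ij}M_iM_j.$$
For a unit vector $v$, the linear backward equation
$$df=-\Big(\mathcal Lf+\sum_lA_ly_l\Big)dt+\sum_ly_l\,dW^l,\qquad f_1=v,$$
has a unique square-integrable solution adapted to $W$, since its coefficients are bounded ([15]). Let $U$ be the development of $X+\kappa B$. By Itô's formula, $Uf$ is a martingale. Hence $|f_t|\le1$ and $f_0=\Phi_{X+\kappa B}(M)v$.

Write $|\mathbf Mf|^2=\sum_{i\ge1}|M_if|^2$. The drift of $|f|^2$ is $\sum_l|A_lf+y_l|^2+\kappa^2|\mathbf Mf|^2$. Since $\sum_l|A_lf|^2\le K^2|\mathbf Mf|^2$, we obtain
$$\mathbb E\Big[\int_t^1\big(|y|^2+|\mathbf Mf|^2\big)du\,\Big|\,\mathcal F_t\Big]\le C\kappa^{-2}.\tag{10}$$
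This also holds at stopping times.

Let $(f',y')$ be the solution for $X'$. The difference $w=f'-f$ has terminal value zero. It solves the primed equation with the additional source $\sum_iM_ig_i$, where
$$g_i=(\beta'-\beta)_if+\tfrac12\sum_j(\sigma'\sigma'^\top-\sigma\sigma^\top)_{ij}M_jf+\sum_l(\sigma'-\sigma)_{il}y_l.$$
The drift of $|w|^2$ is at least
$$\kappa^2|\mathbf Mw|^2+2\operatorname{Re}\sum_i\langle M_iw,g_i\rangle\ge-\kappa^{-2}\sum_i|g_i|^2.$$
Therefore $|w_0|^2\le\kappa^{-2}\,\mathbb E\int_0^1\sum_i|g_i|^2dt$.

Let $\Delta_t=\sup_{u\le t}(|\beta'_u-\beta_u|^2+|\sigma'_u-\sigma_u|^2)$. Then $\sum_i|g_i|^2\le C\Delta_t(1+|y|^2+|\mathbf Mf|^2)$. Write $\Delta_t=\int_{[0,t]}d\Delta$, exchange the integrals, and apply (10) by optional projection. This gives $|w_0|^2\le C\kappa^{-4}\mathbb E\Delta_1$. ∎

### C.2 A total variation estimate

From now on, constants depend on the class $\mathcal S$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Fix an integer $n\ge1$. For $X\in\mathcal S$, define
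$$Z=\int_0^\cdot a(H)^{-1/2}dX,\qquad \Sigma=(\Sigma_k)_{0\le k<n},\qquad \Sigma_k=a(H_{k/n})^{1/2}.$$
Let $\Gamma=(\Gamma_k)$ be independent and uniform on $[-1,1]^{nd^2}$, and put $\Xi^X=(Z,\Sigma+\Gamma/n)$. The next lemma follows the general strategy of upgrading weak distances by smoothing, as in [17].

**Lemma C.1.** For $X,Y\in\mathcal S$, we have $\mathrm{TV}(\Xi^X,\Xi^Y)\le C/n+Cn^{70}\,\mathcal W_1(X,Y)$.

*Proof.* Let $\Psi$ be Borel with $|\Psi|\le1$. It suffices to construct a $Cn^{70}$-Lipschitz functional of the path, the same for all $X\in\mathcal S$, whose expectation is within $C/n$ of $\mathbb E\Psi(\Xi^X)$. Averaging over $\Gamma$ gives a function $\bar\Psi(Z,\Sigma)$ which is $Cn^{3/2}$-Lipschitz in $\Sigma$.

*Step 1: a reference measure.* With an independent Brownian motion $W''$, put $W'=\int\Pi\,dW+\int(I-\Pi)\,dW''$. Then
$$dH=(b-\gamma\sigma^+\beta)\,dt+\gamma\sigma^\top a^{-1/2}dZ+\gamma\Pi\,dW'.$$
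By Girsanov's theorem, $(Z,W')$ is a standard Brownian motion under a measure $\mathbb Q$ for which $\mathsf L=d\mathbb P/d\mathbb Q$ satisfies
$$\log\mathsf L=\int_0^1(a^{-1/2}\beta)(H)\cdot dZ-\tfrac12\int_0^1|a^{-1/2}\beta|^2(H)\,dt.$$
We have $\|\mathsf L\|_{L^2(\mathbb Q)}\le C$. The hidden state and the running logarithm of $\mathsf L$ together solve an SDE with bounded Lipschitz coefficients.

*Step 2: smoothing in $Z$.* Work under $\mathbb Q$, and put $\tau=n^{-6}$ and $\varrho=1-\tau$. With an independent Brownian motion $\tilde Z$, let $Z^\circ=\varrho Z+\sqrt{1-\varrho^2}\,\tilde Z$. Let $Z'$ agree with $Z^\circ$ on the grid of mesh $\tau$ and have fresh Brownian bridges in between. Driving the SDE by $(Z',W')$ defines $\Sigma'$ and $\mathsf L'$. The triples $(Z,\Sigma,\mathsf L)$ and $(Z',\Sigma',\mathsf L')$ have the same law.

The quadratic variation of $Z-Z^\circ$ is $O(\tau)$. By Gronwall's lemma, the solutions driven by $Z$ and $Z^\circ$ differ by $O(\sqrt\tau)$ in $L^2$. At grid times, the solutions driven by $Z^\circ$ and $Z'$ are both within $O(\sqrt\tau)$ in $L^2$ of their common Euler scheme. Hence
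$$\|\Sigma-\Sigma'\|_2\le C\sqrt{n\tau},\qquad \mathbb E_{\mathbb Q}|\mathsf L-\mathsf L'|\le\|\log\mathsf L-\log\mathsf L'\|_2\,\|\mathsf L+\mathsf L'\|_2\le C\sqrt\tau.$$
It follows that
$$\mathbb E\Psi(\Xi^X)=\mathbb E_{\mathbb Q}[\mathsf L'\bar\Psi(Z',\Sigma')]=\mathbb E_{\mathbb Q}[\mathsf L\bar\Psi(Z',\Sigma)]+O(1/n).$$

Let $\zeta$ be the vector of grid increments of $Z$. Given $(Z,W')$, the grid increments of $Z'$ have law $\mathcal N(\varrho\zeta,(1-\varrho^2)\tau I)$, with variance at least $\tau^2$. The last expectation is therefore $\mathbb E_{\mathbb P}\tilde\Psi(\zeta,\Sigma)$, for a $Cn^6$-Lipschitz function $\tilde\Psi$ that does not depend on $X$.

*Step 3: reading $(\zeta,\Sigma)$ from the path.* Return to $\mathbb P$, and put $\delta=n^{-20}$ and $I_j=[j\delta,(j+1)\delta]$. Let $\pi$ be the projection onto the unit ball. For a path $x$, form
$$\delta^{-1}\sum\pi(\Delta x)\pi(\Delta x)^\top,$$
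summing over the increments of mesh $\delta^2$ in $I_j$. Let $\hat a_j$ be its projection onto a fixed compact convex set of positive definite matrices containing all values of $a$ in the class. Define
$$\hat\Sigma_k=\hat a_{k/(n\delta)}^{1/2},\qquad \hat Z_{j\delta}=\sum_{1\le i<j}\hat a_{i-1}^{-1/2}\,\pi\big(x_{(i+1)\delta}-x_{i\delta}\big),$$
and let $\hat\zeta$ be the increments of $\hat Z$ on the grid of mesh $\tau$. In the supremum norm of $x$, each $\hat a_j$ is $C\delta^{-2}$-Lipschitz and each $\hat Z_{j\delta}$ is $C\delta^{-3}$-Lipschitz. Thus $(\hat\zeta,\hat\Sigma)$ is $Cn^{63}$-Lipschitz.

Now take $x=X$. The projection $\pi$ changes some increment with probability at most $C\delta^{-2}e^{-c/\delta}$, which is negligible below. By Itô's formula, $\sum\Delta X\Delta X^\top$ differs from $\int_{I_j}a(H)\,dt$ by $O(\delta^{3/2})$ in $L^2$. Hence
$$\|\hat a_j-a(H_t)\|_2\le C\sqrt\delta\qquad\text{for }t\in(I_j\cup I_{j+1})\cap[0,1].$$
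Since $\hat a_{i-1}$ is known at time $i\delta$, Itô's isometry gives $\|\hat Z_{j\delta}-Z_{j\delta}\|_2\le C\sqrt\delta$. Consequently
$$\|(\hat\zeta,\hat\Sigma)-(\zeta,\Sigma)\|_2\le C\sqrt{\delta/\tau}=Cn^{-7}.$$
The functional $x\mapsto\tilde\Psi(\hat\zeta,\hat\Sigma)$ has the required properties. ∎

### C.3 Proof of Theorem 3.4

Let $\kappa=n^{-1/12}$. Adjoin a frozen coordinate $\theta$ to the state of $X$, and add $(\sin\theta)\,dB$ to its output. Since $s>1+(q+1)/2$, Theorem 3.1(ii) gives
$$\mathrm{PCFD}_\infty(X,X+\kappa B)\le C\kappa.$$

Define $d\tilde X=(\Sigma_k+\Gamma_k/n)\,dZ$ on $[k/n,(k+1)/n)$. Its coefficients differ from those of $X$ by at most
$$C/n+C\sup_{|t-t'|\le1/n}|H_t-H_{t'}|.$$
This has $L^2$ norm $O(n^{-1/4})$ by Kolmogorov's criterion. Proposition 3.3, applied conditionally on $\Gamma$, gives
$$\mathrm{PCFD}_\infty(X+\kappa B,\tilde X+\kappa B)\le C\kappa^{-2}n^{-1/4}=C\kappa.$$

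The same estimates hold for $Y$. The path $\tilde X+\kappa B$ is a fixed measurable function of $(\Xi^X,B)$, so (1) and Lemma C.1 give
$$\mathrm{PCFD}_\infty(X,Y)\le Cn^{-1/12}+Cn^{70}\,\mathcal W_1(X,Y).$$
Optimising over $n$ proves the inequality with $c_0=1/841$.

The Hölder-$\frac14$ norms of processes in $\mathcal S$ have uniformly bounded second moments. The class is therefore tight, and weak convergence in it implies $\mathcal W_1$ convergence. This proves one direction of the equivalence.

Conversely, suppose that $\mathrm{PCFD}_\infty(X^n,X)\to0$. For fixed anti-Hermitian spatial matrices, each PCF extends to an entire function of $M_0\in\mathbb C^{m\times m}$, bounded by $e^{\|M_0\|}$. As $\mathfrak u(m)$ is a real form of $\mathbb C^{m\times m}$, Vitali's theorem extends the convergence to all complex $M_0$.

Index matrices by $0,\dots,k$, and choose
$$M(x)=i\operatorname{diag}(\eta_0\cdot x,\dots,\eta_k\cdot x),\qquad M_0=\operatorname{diag}(\lambda_0,\dots,\lambda_k)+\sum_{j=1}^kE_{j-1,j}.$$
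With $t_0=0$ and $t_{k+1}=1$, variation of constants gives
$$\Phi_X(M)_{0k}=\int_{0<t_1<\dots<t_k<1}e^{\sum_j\lambda_j(t_{j+1}-t_j)}\;\mathbb E\,e^{i\sum_j\eta_j\cdot(X_{t_{j+1}}-X_{t_j})}\,dt.\tag{11}$$
The right side is continuous under weak convergence. By uniqueness of the Laplace transform and continuity in the times, every weak limit point of $(X^n)$ has the finite-dimensional distributions of $X$. Tightness completes the proof. ∎

## D Local convergence of training

*Proof of Theorem 4.2.* (i) Given the uniform constant $C_*$, we follow the argument for sharp weakly convex functions in [18]. Note that $\lambda\le1$.

Suppose that $r=|\theta_t-\theta^*|\le R_t$ and $\delta\le\mu R_t/16$. By (2) and Taylor's formula,
$$L(\theta_t)\ge\mu r-\tfrac12C_*r^2-\delta.$$
Let $\ell=\ell_{M_t,Q_t}$ and $g=\nabla\ell(\theta_t)$. Then
$$\delta\ge\ell(\theta^*)\ge L(\theta_t)-g\cdot(\theta_t-\theta^*)-\tfrac12C_*r^2.$$
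Since $r\le\lambda/2$, these two inequalities give $g\cdot(\theta_t-\theta^*)\ge\frac12\mu r-2\delta$. Using $|g|\le C_*$, we obtain
$$|\theta_{t+1}-\theta^*|^2\le r^2-\tfrac14\lambda^2R_tr+\tfrac18\lambda^2R_t^2.$$
The right side is convex in $r$ and is at most $R_{t+1}^2$ at both $r=0$ and $r=R_t$. Induction proves (i).

(ii) The replaced samples change the empirical PCF by at most $2\varepsilon$. By Duhamel's formula, $\mathcal U_M(x)$ is Lipschitz in $M$ with constant $C(1+\operatorname{length}(x))$. The expected length of a generated path is at most $C\sqrt N$. At a cost $O(1/n)$, we may therefore replace $\mathfrak M$ by a net of mesh $1/(n\sqrt N)$, whose cardinality has logarithm at most $Cm^2\log(nNR)$.

At each point of the net, the normalised Hilbert–Schmidt sampling error has mean at most $n^{-1/2}$. It changes by at most $2/n$ when one sample is changed. The bounded differences inequality and a union bound prove (ii). ∎

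*Proof of Remark 4.3.* Suppose that, for the SDE and some $w\ne0$, the derivative $\partial_w\Phi(M)$ vanishes at $\theta^*$ for every $M$ of order $k+1$. With diagonal spatial matrices, $\mathcal U_M(x)$ is Lipschitz in the supremum norm of $x$, locally uniformly in complex $M_0$. Also, $X^\theta$ is continuously differentiable in $\theta$ in $L^2$ of the supremum norm, by the standard theory of SDEs with smooth coefficients.

The difference quotients of the PCF are thus locally bounded entire functions of $M_0$. By Vitali's theorem, $\partial_w\Phi(M)=0$ for complex $M_0$ as well. Differentiating (11) and inverting the Laplace transform contradicts the assumption of the remark.

Compactness of the unit sphere of directions now gives a finite set of maps for which the SDE satisfies (2). The convergence of derivatives established in §A.4 transfers this to the Euler schemes for all large $N$, with half the constant. ∎
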